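# A Short Proof of a Corrected Backlog-Penalty Trade-off for Cost-aware Joint Caching and Forwarding

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing the contents of a cache has a cost, which a caching network must weigh against congestion. Mutlu and Yeh proposed a joint caching and forwarding algorithm that sets this balance with a weight $\omega$. Their main theorem bounds its average penalty and its average backlog in a virtual control plane that starts empty. In this paper, we give a short analysis of both quantities. For $\omega>0$, one telescoping sum proves the penalty bound with a smaller constant, on every bounded arrival sequence and without any stability assumption. The backlog bound is false as printed, as we show with a two-node network. For bounded i.i.d. arrivals with slack $\epsilon$ in the stability region, we prove a corrected bound whose dependence on $\omega$ is $\omega D/\epsilon$, where $D$ is the cost of replacing the contents of all caches. Finally, we show that no smaller constant multiple of this term is valid for all networks.

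## 1 Introduction

A router with several tiers of cache can relieve congestion by storing the objects currently in demand. However, every admission and eviction consumes energy and wears the devices. Mutlu and Yeh [2] address this conflict in the virtual interest packet (VIP) framework [9]. Their algorithm forwards VIPs by backpressure, and chooses the cache placement that maximizes backlog-weighted service minus $\omega$ times the cost of reaching that placement.

Their main result [2, Theorem 2] concerns bounded i.i.d. arrivals whose rate vector $\boldsymbol\lambda$ has slack $\epsilon$ in the stability region. It asserts that the long-term expected averages satisfy

$$
\text{backlog}\ \le\ \frac{NB}{\epsilon}+\frac{\omega}{2\epsilon}\Psi(\boldsymbol\lambda), \tag{1}
$$

$$
\text{penalty}\ \le\ \frac{2NB}{\omega}+\Psi(\boldsymbol\lambda). \tag{2}
$$

Here $N$ is the number of nodes, $B$ is an explicit constant independent of $\omega$, and $\Psi(\boldsymbol\lambda)\ge0$ is the least average penalty of a policy that makes all queues rate stable. The argument in [2] uses the drift-plus-penalty method, comparing the algorithm with a randomized stabilizing policy and with a policy that attains $\Psi(\boldsymbol\lambda)$.

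The analysis becomes simpler when the two bounds are separated. For the penalty, it is enough to compare the algorithm with leaving the caches unchanged. For the backlog, the penalty is only a bounded error in a max-weight decision. We cannot recover the entire printed theorem, because (1) is false. Our contributions are the following:

- A proof of (2) at full strength. For $\omega>0$ and $K$ objects, the average penalty is at most $NB/(K\omega)$, over every horizon and for every arrival sequence within the per-slot bounds that define $B$. The proof uses no probability, quadratic drift, stability region or optimal policy.
- A proof, under the hypotheses of [2], that the average backlog is at most $(NB+\omega D)/\epsilon$, where $D$ is the cost of replacing the contents of all caches.
- A family of two-node networks that satisfy those hypotheses and violate (1). The same family shows that $\omega D/\epsilon$ cannot be reduced by any universal constant factor.

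## 2 Related Work

Backpressure and its quadratic Lyapunov analysis originate with Tassiulas and Ephremides [6], and were applied to joint caching and forwarding in [9]. The analysis is known to tolerate decisions whose weight is within an additive constant of the maximum; see Shah and Kopikare [4] and Neely [3]. Our backlog proof is this standard argument, written out in full.

Switching costs need more care, since they couple consecutive decisions. Krishnasamy et al. [1] explain why the usual Lyapunov approach does not suffice for base station switching, and instead change the active stations on a slow time scale. Wang and Javidi [7] handle reconfiguration delay by keeping a schedule until another one improves on it by a queue-dependent threshold. Closest to our setting, Wang et al. [8] obtain an $[O(1/\omega),O(\omega)]$ cost-backlog trade-off for a policy of this kind. They bound the frequency of reconfiguration at large queue differentials, then apply drift-plus-penalty. They also show that finite reconfiguration costs do not change the minimum average cost in their model, a phenomenon that reappears in our counterexample.

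These works study policies other than that of [2], and we know of no earlier correction of [2, Theorem 2]. Our penalty proof shares with [7, 8] the idea that a switch must be justified by a gain in weight. It adds up these gains directly, using the potential method of amortized analysis [5].

## 3 System Model

We use the model of [2]. The network is a directed graph $(\mathcal N,\mathcal L)$ with $N$ nodes, serving $K$ objects. Object $k$ has a source node $\mathcal S(k)$ and a set $\mathcal L^k\subseteq\mathcal L$ of permitted links. Link $(a,b)$ can carry $C_{ab}$ VIPs per slot. An *allocation* is a nonnegative vector $(\mu^k_{ab})$ with $\sum_k\mu^k_{ab}\le C_{ab}$, and with $\mu^k_{ab}=0$ for $(a,b)\notin\mathcal L^k$.

Cache tier $j$ at node $n$ holds $L_{n_j}$ objects. Its readout rate $r_{n_j}$, admission cost $c^a_{n_j}$ and eviction cost $c^e_{n_j}$ are nonnegative. Let $r_n$ be the largest readout rate at $n$, with $r_n=0$ if $n$ has no cache.

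A *placement* is a binary vector $s=(s^k_{n_j})$ that respects the tier capacities, puts each object in at most one tier per node, and caches no object at its source. It serves object $k$ at node $n$ at rate

$$
g^k_n(s)\triangleq\sum_j r_{n_j}s^k_{n_j}\in[0,r_n].
$$

Writing $z^+=\max(z,0)$, the cost of moving from $s$ to $\tilde s$ is

$$
d(s,\tilde s)\triangleq\sum_{n,j,k}\Big(c^a_{n_j}(\tilde s^k_{n_j}-s^k_{n_j})^+ + c^e_{n_j}(s^k_{n_j}-\tilde s^k_{n_j})^+\Big).
$$

Thus $d(s,s)=0$. Since one move admits at most $L_{n_j}$ objects to a tier and evicts at most as many,

$$
0\le d(s,\tilde s)\le D\triangleq\sum_{n,j}L_{n_j}\big(c^a_{n_j}+c^e_{n_j}\big).
$$

## 4 Control Plane

This section recalls the queue dynamics and the algorithm of [2], isolates the one property of the caching rule that the bounds need, and states the results.

### 4.1 VIP Dynamics

At the start of slot $t=1,2,\dots$, node $n$ holds $V^k_n(t)\ge0$ VIPs for object $k$. All counts are zero and all caches are empty in slot 1, and $V^k_{\mathcal S(k)}(t)=0$ at all times. During slot $t$, there are $A^k_n(t)\in[0,A^k_{n,\max}]$ external arrivals, and the network uses an allocation $\mu(t)$ and a placement $s(t)$. The *penalty* is $p(t)=d(s(t-1),s(t))$, with $p(1)=0$. The counts obey

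$$
V^k_n(t+1)\le\Big(\big(V^k_n(t)-\textstyle\sum_b\mu^k_{nb}(t)\big)^+ +A^k_n(t)+\sum_a\mu^k_{an}(t)-g^k_n(s(t))\Big)^+. \tag{3}
$$

This is an inequality because sources absorb VIPs and neighbors may send fewer VIPs than they are allocated.

Define the offered input and output by

$$
I^k_n(t)\triangleq A^k_n(t)+\sum_a\mu^k_{an}(t),\qquad O^k_n(t)\triangleq\sum_b\mu^k_{nb}(t)+g^k_n(s(t)).
$$

Moving the nonnegative term $I^k_n(t)$ outside the outer positive part in (3) gives

$$
V^k_n(t+1)\le\big(V^k_n(t)-O^k_n(t)\big)^+ +I^k_n(t). \tag{4}
$$

The totals at each node satisfy

$$
\sum_kI^k_n(t)\le x_n\triangleq\sum_kA^k_{n,\max}+\sum_aC_{an},\qquad
\sum_kO^k_n(t)\le y_n\triangleq\sum_bC_{nb}+Kr_n. \tag{5}
$$

We drop the indices $n,k$ to denote vectors, and $\langle\cdot,\cdot\rangle$ sums over all pairs $(n,k)$.

### 4.2 Joint Caching and Forwarding Algorithm

**Algorithm 1** (Mutlu and Yeh [2]). In each slot, make the following choices, breaking ties arbitrarily without knowledge of current or future arrivals.

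*Caching.* Take $s(t)$ to be a placement that maximizes $\sum_{n,j,k}b^k_{n_j}(t)s^k_{n_j}$, where the *benefits* are

$$
b^k_{n_j}(t)=\begin{cases}r_{n_j}V^k_n(t)-\omega c^a_{n_j}&\text{if }s^k_{n_j}(t-1)=0,\\[2pt] r_{n_j}V^k_n(t)+\omega c^e_{n_j}&\text{if }s^k_{n_j}(t-1)=1.\end{cases}
$$

This maximization separates over the nodes.

*Forwarding.* Give the whole capacity of each link $(a,b)$ to a permitted object with the largest differential $V^k_a(t)-V^k_b(t)$. If no differential is positive, leave the link idle.

**Lemma 1.** *For every slot $t$ and every placement $s$,*

$$
\langle V(t),g(s(t))\rangle-\omega p(t)\ \ge\ \langle V(t),g(s)\rangle-\omega\,d(s(t-1),s), \tag{6}
$$

*where $s(0)$ is the empty placement.*

*Proof.* Checking the two cases of $b^k_{n_j}(t)$ shows that the caching objective at $s$ equals the right side of (6) plus $\omega\sum_{n,j,k}c^e_{n_j}s^k_{n_j}(t-1)$. The added term does not depend on $s$. ∎

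### 4.3 Trade-off Analysis

#### 4.3.1 Stability Region

As in [2], the region $\Lambda$ consists of the rate vectors $\boldsymbol\lambda$ for which some allocation $f$ and some probability distribution $\beta$ on placements satisfy

$$
\lambda^k_n\le\sum_bf^k_{nb}-\sum_af^k_{an}+\sum_s\beta_s\,g^k_n(s)\qquad\text{whenever }n\ne\mathcal S(k). \tag{7}
$$

This description includes every rate vector that some policy makes *rate stable*, meaning $V(T)/T\to0$. Indeed, VIPs leave a non-source node only by transmission or cache service. Sum this balance over $T$ slots, divide by $T$, and pass to a subsequence along which the average transmissions and the placement frequencies converge. The limit is (7).

#### 4.3.2 Backlog and Penalty Bounds

Our bounds use two constants,

$$
P\triangleq\sum_nr_nx_n,\qquad Q\triangleq\frac12\sum_n(x_n^2+y_n^2).
$$

Expanding the square in the definition of $B$ from [2] shows how they are related to it:

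$$
NB\triangleq\frac12\sum_n\Big(\big(\textstyle\sum_bC_{nb}\big)^2+2Kr_n\sum_bC_{nb}+(x_n+Kr_n)^2\Big)=Q+KP. \tag{8}
$$

**Theorem 1** (Penalty and Backlog Bounds). *In the model above, Algorithm 1 satisfies the following for every $T\ge1$.*

*(a) If $\omega>0$, then for every arrival sequence with $0\le A^k_n(t)\le A^k_{n,\max}$,*

$$
\frac1T\sum_{t=1}^Tp(t)\ \le\ \frac P\omega\ \le\ \frac{NB}{K\omega}.
$$

*(b) Let $\omega\ge0$, and let these bounded arrivals be i.i.d. over slots with mean $\boldsymbol\lambda$. If $\boldsymbol\lambda+\boldsymbol\epsilon\in\Lambda$ and $\epsilon\triangleq\min_{n,k}\epsilon^k_n>0$, then*

$$
\frac1T\sum_{t=1}^T\sum_{n,k}\mathbb E[V^k_n(t)]\ \le\ \frac{Q+\omega D}{\epsilon}\ \le\ \frac{NB+\omega D}{\epsilon}.
$$

The proof is given in Appendix A.

Since $\Psi(\boldsymbol\lambda)\ge0$, part (a) implies (2) and improves its first term by a factor of at least $2K$. By (8), part (b) implies the printed bound (1) whenever $\omega D\le KP$. Together, the two parts establish the trade-off intended in [2]: penalty $O(1/\omega)$ at backlog $O(\omega)$.

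*Remark on link indices.* In [2], the VIP capacity of link $(a,b)$ is written $C_{ba}$ in the algorithm and stability region, but $C_{ab}$ in the appendices where $B$ is derived. We use $C_{ab}$ throughout, which makes no difference for symmetric links. Reading both notations literally would interchange the incoming and outgoing capacity sums in $B$. The bounds in terms of $P$ and $Q$ are unaffected. So is (2), because the $n$-th summand of $2NB$ is still at least $2Kr_nx_n$.

#### 4.3.3 Necessity of the Correction

For $K\ge2$, let $\mathcal G_K$ have two nodes $u$ and $v$, joined in both directions by links of capacity $K-1$ that permit all objects. Node $v$ is the source of all $K$ objects and has no cache. Node $u$ has a single tier holding one object, with readout rate $K+1$, admission cost $K+1$ and eviction cost $1$. Hence $D=K+2$.

Exactly one request for each object arrives at each node in every slot. These arrivals are bounded, mutually independent and i.i.d. Since $v$ holds no VIPs, backpressure allocates nothing to $(v,u)$, and the counts at $u$ follow (3) with equality.

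**Theorem 2** (Backlog Lower Bound). *In $\mathcal G_K$, the vector $\boldsymbol\lambda$ is interior to $\Lambda$, the hypotheses of Theorem 1(b) hold with $\epsilon=1$, and $\Psi(\boldsymbol\lambda)=0$. If $\omega>(K+1)^2$, then under Algorithm 1 with any tie-breaking,*

$$
\sum_kV^k_u(t)\ \ge\ (K-1)(\omega-K)\qquad\text{for all sufficiently large }t.
$$

The proof is given in Appendix B.

For $K=2$ we have $Q=34$, $P=9$ and $NB=52$. Thus (1) claims an average backlog of at most 52 for every $\omega$, whereas at $\omega=100$ it is at least 98.

More generally, fix $\theta<1$ and choose $K$ with $K-1>\theta(K+2)$. Letting $\omega\to\infty$ rules out every bound of the form $B'+\theta\omega D/\epsilon$ with $B'$ independent of $\omega$. The coefficient in Theorem 1(b) is therefore the best universal one. Taking $\theta=1/2$ also shows that (1) cannot be rescued by reading $\Psi$ as the average penalty of some other policy, since any such average is at most $D$.

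The gap in the original argument is visible in (6). A comparison placement is charged for the move from *the algorithm's* previous placement. Appendix B of [2] replaces this charge with the penalty that an optimal policy pays along its own trajectory, which can be much smaller.

## 5 Conclusion and Future Work

Both bounds come from the single inequality (6). Comparison with the previous placement controls the penalty under any bounded arrivals. Comparison with a mixture of placements controls the backlog under bounded i.i.d. arrivals with positive slack. This proves the penalty half of [2, Theorem 2] in a stronger form and replaces its false backlog half.

Our example uses constant arrivals, and it would be useful to know when randomness in the arrivals yields a smaller backlog. Our results also concern only the virtual plane. Guarantees for the data plane policies of [2] would need a separate argument.

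## References

[1] S. Krishnasamy, P. T. Akhil, A. Arapostathis, R. Sundaresan, and S. Shakkottai. Augmenting Max-Weight with Explicit Learning for Wireless Scheduling with Switching Costs. arXiv:1808.01618, 2018.

[2] F. V. Mutlu and E. Yeh. Cost-aware Joint Caching and Forwarding in Networks with Heterogeneous Cache Resources. arXiv:2310.07243, 2023.

[3] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems.* Morgan & Claypool, 2010.

[4] D. Shah and M. Kopikare. Delay Bounds for Approximate Maximum Weight Matching Algorithms for Input Queued Switches. In *Proc. IEEE INFOCOM*, 2002.

[5] R. E. Tarjan. Amortized Computational Complexity. *SIAM Journal on Algebraic and Discrete Methods* 6(2):306–318, 1985.

[6] L. Tassiulas and A. Ephremides. Stability Properties of Constrained Queueing Systems and Scheduling Policies for Maximum Throughput in Multihop Radio Networks. *IEEE Transactions on Automatic Control* 37(12):1936–1948, 1992.

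[7] C.-H. Wang and T. Javidi. Adaptive Policies for Scheduling with Reconfiguration Delay: An End-to-End Solution for All-Optical Data Centers. arXiv:1511.03417, 2015.

[8] C.-H. Wang, J. Llorca, A. M. Tulino, and T. Javidi. Dynamic Cloud Network Control under Reconfiguration Delay and Cost. arXiv:1802.06581, 2018.

[9] E. Yeh, T. Ho, Y. Cui, M. Burd, R. Liu, and D. Leong. VIP: A Framework for Joint Dynamic Forwarding and Caching in Named Data Networks. In *Proc. ACM ICN*, 2014.

## A Proof of Theorem 1

**(a)** Weight each VIP by the readout rate that its object is not receiving:

$$
\Phi(t)\triangleq\sum_{n,k}V^k_n(t)\big(r_n-g^k_n(s(t))\big)\ \ge\ 0.
$$

For $t\ge2$,

$$
\Phi(t)+\omega p(t)\ \le\ \sum_{n,k}V^k_n(t)\big(r_n-g^k_n(s(t-1))\big)\ \le\ \Phi(t-1)+P.
$$

The first inequality is (6) with $s=s(t-1)$. The second holds because $V(t)\le V(t-1)+I(t-1)$, each weight at node $n$ lies in $[0,r_n]$, and the input at $n$ totals at most $x_n$. Since $\Phi(1)=p(1)=0$, summing gives $\omega\sum_{t=1}^Tp(t)\le PT$.

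**(b)** Let $f$ and $\beta$ satisfy (7) for $\boldsymbol\lambda+\boldsymbol\epsilon$. Fix a slot $t$ and omit it from $V,A,I,O,\mu$. Then

$$
\begin{aligned}
\langle V,O-I+A\rangle&=\sum_{a,b,k}\mu^k_{ab}(V^k_a-V^k_b)+\langle V,g(s(t))\rangle\\
&\ge\sum_{a,b,k}f^k_{ab}(V^k_a-V^k_b)+\sum_s\beta_s\langle V,g(s)\rangle-\omega D\\
&\ge\langle V,\boldsymbol\lambda\rangle+\epsilon\|V\|_1-\omega D.
\end{aligned}
$$

For the first inequality, backpressure maximizes the link sum over all allocations, and we average (6) over $\beta$ using $p(t)\ge0$ and $d\le D$. The second is (7), multiplied by $V^k_n$ and summed, since counts at sources are zero.

Squaring (4), using $((V^k_n-O^k_n)^+)^2\le(V^k_n-O^k_n)^2$ and $(V^k_n-O^k_n)^+\le V^k_n$, and then applying (5), we obtain

$$
\begin{aligned}
\|V(t+1)\|_2^2-\|V\|_2^2&\le\|I\|_2^2+\|O\|_2^2-2\langle V,O-I\rangle\\
&\le2Q+2\omega D-2\epsilon\|V\|_1+2\langle V,A-\boldsymbol\lambda\rangle.
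\end{aligned}
$$

The last term has mean zero, because $A(t)$ is independent of $V(t)$. Taking expectations and summing from $V(1)=0$ gives $\epsilon\sum_{t=1}^T\mathbb E\|V(t)\|_1\le(Q+\omega D)T$.

In both parts, the bound in terms of $B$ follows from (8). ∎

## B Proof of Theorem 2

Give each object a $1/K$ share of both the link $(u,v)$ and the cache. The right side of (7) at $u$ is then $(K-1)/K+(K+1)/K=2$. Thus $\boldsymbol\lambda$ is interior to $\Lambda$, and we may take $\epsilon=1$.

Let $\omega>(K+1)^2$ and write $V^k$ for $V^k_u$. Each slot performs three operations in order:

1. A largest count is reduced by $K-1$, stopping at zero.
2. Every count is increased by 1.
3. The count of the cached object, if there is one, is reduced by $K+1$, stopping at zero.

An uncached object has benefit $(K+1)(V^k-\omega)$, and the cached object has benefit at least $\omega$.

Call a collection of counts *balanced* if any two differ by at most $K-1$. Applied to a balanced collection with maximum $M$, operations 1 and 2 leave every count in $[M-K+2,\,M+1]$. In particular, they preserve balance.

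*Until the first admission.* While the cache is empty, the $K$ counts stay balanced. Their sum grows by at least 1 per slot, and their maximum grows by at most 1. Admission is impossible when the maximum is below $\omega$ and is forced when it is above $\omega$. Hence a first admission occurs, in a slot $t_0$ that starts with maximum $M\in[\omega,\omega+1]$.

Label the admitted object 1. At the start of slot $t_0+1$, we have $V^1\le M-K$, and the other $K-1$ counts lie in $[M-K+2,\,M+1]$. Their mean $m$ therefore satisfies

$$
V^1<m,\qquad K-1\le\omega-K\le m\le\omega+2.
$$

*After the first admission.* We claim that every slot $t>t_0$ starts with object 1 in the cache, with $V^1<m$, and with the other counts balanced and of mean $m$. This holds for $t=t_0+1$. Suppose that it holds for $t$.

Each of the other counts is at most $m+K-1\le\omega+K+1$, so its benefit is at most $(K+1)^2<\omega$. Object 1 therefore stays in the cache, and its count does not increase.

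The largest of the other counts is at least $m$, so it exceeds $V^1$ and is at least $K-1$. The link removes exactly $K-1$ VIPs from it, which cancels the $K-1$ arrivals to these objects. Their mean remains $m$ and they remain balanced, proving the claim.

Consequently, the backlog is at least $(K-1)m\ge(K-1)(\omega-K)$ for all $t>t_0$. The claim also shows that this run keeps every queue bounded while paying for only one admission. It is thus a rate stable policy with zero long-term average penalty, so $\Psi(\boldsymbol\lambda)=0$. ∎
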